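\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\QATL}{\textup{QATL}}
\newcommand{\QATLs}{\textup{QATL}^*}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\cin}{\mathit{in}}
\newcommand{\cout}{\mathit{out}}

\title{Model-checking Quantitative Alternating-time Temporal Logic on Multi-counter Game Models:\\ A Classification by Payoff Vectors and Presburger Constraints}
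\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-checking the quantitative alternating-time temporal logics $\QATL$ and $\QATLs$ is decidable with one counter and undecidable in general with two. We classify the problem for any number of counters according to its \emph{signature}: a fixed finite set of payoff vectors together with a fixed finite set of Presburger constraints. Games are turn-based, information is perfect and the counters start at zero. To every signature we assign a computable level $\ell\in\N\cup\{\infty\}$. If $\ell=\infty$, then already reachability games are undecidable. Otherwise, model-checking $\QATL$ on models with unit weights is complete for class number $\ell$, counted from $0$, in the sequence \textsc{P}, \textsc{PSpace}, \textsc{ExpTime}, \textsc{ExpSpace}, \textsc{2ExpTime}, \dots. Binary weights cost exactly one exponential, except at level $0$ where they are free. The combined complexity of $\QATLs$ is exactly two exponentials above class number $\ell$, for either kind of weights. Every level occurs, even with non-negative payoffs, and one-counter games have level $1$. As a byproduct we determine which Presburger conditions on the numbers of occurrences of letters can be added to the monadic second-order theory of the full tree without losing decidability.
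\end{abstract}

\section{Introduction}

The logics ATL and ATL$^*$ \cite{AHK02} express that a group of agents can enforce a temporal property. Bulling and Goranko \cite{BG13} added accumulated payoffs and arithmetic constraints on them, obtaining $\QATL$ and $\QATLs$, and showed that model-checking becomes undecidable. Two remedies have been proposed. One is to forbid negative payoffs \cite{BG13}. The other, developed by Vester \cite{Ves14}, is to keep a single counter, which makes $\QATL$ model-checking \textsc{PSpace}-complete. These are particular choices of two things: the vectors that may be added to the counters, and the constraints that may be evaluated on them. We call such a choice a \emph{signature}. In this paper we find out, for every signature, whether model-checking is decidable and what its complexity is.

The number of counters turns out to be a poor guide. Consider a firm with two accounts. For account $i$, counters $\cin_i$ and $\cout_i$ record the total deposits and withdrawals, and a move increases one of the four counters. Say that account $i$ is \emph{settled} if $\cin_i=\cout_i$, and \emph{untouched} if $\cout_i=0$. The complexity of $\QATL$ model-checking depends as follows on the constraints that are available.
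\begin{itemize}
\item With ``1 is settled'' it is \textsc{PSpace}-complete.
\item With ``1 is settled and 2 is untouched'' and ``2 is settled and 1 is untouched'' it is \textsc{ExpTime}-complete.
\item With ``1 is settled'' and ``2 is settled and 1 is untouched'' it is \textsc{ExpSpace}-complete.
\item With $\cout_1\le\cin_1$ and $2\cdot\cout_1\le\cin_1$ it is undecidable, although only two counters are inspected and neither ever decreases.
\end{itemize}

\subsection{Contribution}

Let $\C_0,\C_1,\C_2,\C_3,\dots$ be the classes \textsc{P}, \textsc{PSpace}, \textsc{ExpTime}, \textsc{ExpSpace}, and so on. For each signature, consisting of finitely many payoff vectors and finitely many Presburger constraints, we define a level $\ell\in\N\cup\{\infty\}$ that can be computed from it. Theorem~\ref{thm:main} states the following for turn-based games of perfect information over a fixed signature, with counters starting at zero.
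\begin{itemize}
\item If $\ell=\infty$, model-checking is undecidable for a fixed reachability formula.
\item If $1\le\ell<\infty$, model-checking $\QATL$ is $\C_\ell$-complete for unit weights and $\C_{\ell+2}$-complete for binary weights. The same holds for the data complexity of both logics. The combined complexity of $\QATLs$ is $\C_{\ell+4}$-complete.
\item If $\ell=0$, the complexities are those of finite-state ATL and ATL$^*$.
\end{itemize}
So no signature has an intermediate complexity, and every decidable signature is elementary. Since all levels occur, there is no elementary bound common to all of them.

The classification also shows in what sense one counter is the limit. If every payoff can be undone by other payoffs, or if all constraints are single linear inequalities, then only the levels $0$, $1$ and $\infty$ occur (Proposition~\ref{prop:special}). Finally, we obtain an exact criterion for extending Rabin's tree theorem by Presburger conditions on letter counts (Corollary~\ref{cor:rabin}).

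The proofs examine how the constraints look when some payoff vectors have been used very often and the others only a bounded number of times. If two independent linear quantities remain observable in such a situation, a two-counter machine can be simulated. If not, every play passes through a bounded number of phases. In each phase at most one relevant quantity moves in both directions, while the others are monotone and are saved for later phases. The level measures how these phases feed each other.

\subsection{Related work}

The closest work is \cite{Ves14}, with its later version \cite{Ves15}, whose complexities for one counter are those of our level $1$. We reuse its reduction from model-checking to parity games. The one-counter case also rests on Serre's \textsc{PSpace} algorithm \cite{Ser06} and on lower bounds from \cite{JS07,BJK10,GHOW10}; for reachability games with binary weights see \cite{Hun15}. Level $0$ is the setting of \cite{AHK02}. Undecidability for particular two-counter signatures is shown in \cite{BJK10,BG13,Rei13}. In \cite[Section 5]{BG13} non-negative payoffs are proposed on the ground that the truth values of constraints then stabilize. This is so for inequalities whose coefficients have one sign, and Proposition~\ref{prop:special} describes what happens for the others.

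Our decidable cases have the shape of bounded-phase multi-pushdown games, in which only one stack is popped in each phase. These games are decidable \cite{Set09} and non-elementary in the number of phases \cite{ABKS17}. There the phases are imposed by definition. Here they have to be extracted from arbitrary Presburger formulas, and we show that decidability fails without them.

Other decidable fragments use a monotonicity that favours one side, as in single-sided games \cite{AMSS13} and resource-bounded logics \cite{ABDL18}. That is a different kind of restriction from ours. Sa\u{g}lam and Zetzsche \cite{SZ26} classify games with energy-like objectives according to the storage mechanism, and Demri and Gascon \cite{DG09} chart the decidability of Presburger LTL according to syntactic resources.

Several ingredients of our proofs are borrowed. The local periodicity of Presburger sets is the theme of \cite{Muc03}, and isolated points in countable spaces of configurations are a standard tool for tilings \cite{BDJ08}. The lower bounds use prime encodings \cite{Min67}, towers of counters \cite{Sto74}, the backward evaluation of a computation by a game \cite{JS07,Ves14}, and LTL descriptions of long counters \cite{KMTV00,BMP05}.

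\section{Preliminaries}

\begin{definition}
A \emph{signature} $\Sigma=(U,\Phi)$ consists of a $k\times d$ integer matrix $U$, whose columns are the \emph{payoff vectors}, and a finite set $\Phi$ of Presburger formulas in variables $r_1,\dots,r_k$, the \emph{constraints}. A \emph{$\Sigma$-game} consists of a finite set $\Pi$ of players, a finite set $S$ of states, each owned by one player, and finitely many transitions $(s,g,w,s')$. Here the \emph{guard} $g$ is a Boolean combination of constraints and $w\in\N^d$ is the \emph{weight}.
\end{definition}

A configuration is a pair $(s,x)\in S\times\N^d$. The entry $x_i$ tells how often the $i$th payoff vector has been used, so the counters hold $Ux$. The \emph{type} $\chi(x)\subseteq\Phi$ is the set of constraints true at $Ux$. The owner of $s$ may take a transition $(s,g,w,s')$ if $g$ is true at $Ux$, and this leads to $(s',x+w)$. We require that some transition can be taken in every configuration. Plays are infinite, and strategies may depend on the whole history. A game is \emph{non-succinct} if every weight is $0$ or a unit vector $e_i$. In a \emph{succinct} game weights are arbitrary and written in binary. A \emph{game model} is a game whose states are labelled with sets of propositions.

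In a \emph{parity game} the players are Verifier and Falsifier, states carry natural numbers called colors, and Verifier wins if the least color seen infinitely often is even. Such games are determined \cite{Mar75}.

The signature is always fixed, and constants may depend on it. Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. A quantity is \emph{$h$-fold exponential} if it is at most $\exp_h(n^{O(1)})$ for input size $n$. The classes $\C_{2h}$ and $\C_{2h+1}$ consist of the problems decidable in $h$-fold exponential time and space, respectively.

We need a version of the one-counter algorithm in which the game is given by an oracle. For integers $z,z'$ and $N\ge1$, write $z\approx_N z'$ if $z=z'$, or if $z\equiv z'\pmod N$ and either both are at least $N$ or both are at most $-N$. A \emph{line game} of width $K$ and modulus $N$ is a parity game on $Q\times\Z$, where $|Q|=K$, of the following kind. Owner and color depend only on the state in $Q$. The moves available at $z$ are given by a set $D(z)\subseteq Q\times\{-1,0,1\}\times Q$ that depends only on the $\approx_N$-class of $z$.

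\begin{proposition}\label{prop:line}
Consider a line game of width $K$ and modulus $N$, with an oracle for $D$.
\begin{enumerate}
\item[(a)] The winner from $(q,z)$ can be found in space polynomial in $K$ and the bit lengths of $N$ and $z$.
\item[(b)] In space polynomial in $K$ and $\log N$ one can compute a multiple $N'\le 2^{3K}N$ of $N$ such that this winner depends only on $q$ and the $\approx_{N'}$-class of $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We follow \cite{Ser06} and use this known fact \cite{Var98,Ser06,DK08}: a two-way alternating parity automaton on infinite words is equivalent to a nondeterministic B\"uchi automaton whose states have polynomially many bits, and whose transitions and initial and accepting states are recognizable in polynomial space.

Take the word whose $i$th letter consists of $D(i)$, $D(-i)$ and marks for $i=0$ and $i=|z|$. A two-way alternating parity automaton with $O(K)$ states can walk to $|z|$ and then play the game, keeping the sign in its state. The word has the form $\alpha\beta^\omega$ with $|\alpha|=N+|z|+1$ and $|\beta|=N$. We guess an accepting lasso of the B\"uchi automaton on it step by step, storing positions in binary, and apply Savitch's theorem.

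(b) Let $Y(z)$ be the set of states $q$ such that Verifier wins from $(q,z)$. Suppose that $z,z'\ge N$ are congruent modulo $N$ and that $Y(z)=Y(z')$. From $(q,z'+1)$ Verifier can imitate a winning strategy from $(q,z+1)$ until the play comes down to $z'$. If that happens, the state lies in $Y(z)=Y(z')$ and she can switch to a winning strategy. By symmetry, $Y(z+1)=Y(z'+1)$.

Two of the sets $Y(N),Y(2N),\dots,Y((2^K+1)N)$ coincide. Hence there is $k_+$ with $1\le k_+\le2^K$ and $Y(2^KN+k_+N)=Y(2^KN)$, and we can find it using (a). From $2^KN$ on, $Y$ has period $k_+N$. Obtain $k_-$ in the same way on the negative side, and put $N'=2^Kk_+k_-N$.
\end{proof}

\section{Quantitative alternating-time temporal logic}

Over a signature $(U,\Phi)$, the state formulas $\psi$ and path formulas $\Psi$ of $\QATLs$ are given by
\[
\psi::=\pr{p}\mid\varphi\mid\neg\psi\mid\psi\vee\psi\mid\coal{A}\Psi,
\qquad
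\Psi::=\psi\mid\neg\Psi\mid\Psi\vee\Psi\mid\X\Psi\mid\Psi\U\Psi,
\]
where $\pr{p}$ is a proposition, $\varphi\in\Phi$ and $A\subseteq\Pi$. A constraint $\varphi$ holds at $(s,x)$ if $\varphi\in\chi(x)$. The formula $\coal{A}\Psi$ holds at $(s,x)$ if the players in $A$ have strategies under which every play from $(s,x)$ satisfies $\Psi$. The other operators, and the abbreviations $\F$ and $\G$, are as in LTL. In the fragment $\QATL$, each $\coal{A}$ is followed by $\X\psi$, $\G\psi$ or $\psi\U\psi'$ with state formulas $\psi,\psi'$.

The \emph{model-checking problem over $\Sigma$} asks whether a given state formula holds at $(s,0)$, for a given $\Sigma$-game model and state $s$. For combined complexity the formula is part of the input. The data complexity is complete for a class if the problem lies in the class for every fixed formula and is hard for it for some fixed formula.

The one-counter setting of \cite{Ves14} corresponds to $U=(1\ \ {-1})$ and $\Phi=\{r\le0,\ r\ge0\}$. Comparisons with other constants and modulo constraints are handled there by gadgets that count down to zero.

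\section{The level of a signature}

\subsection{Constraints far from the origin}

By quantifier elimination there are a finite set $\mathcal L$ of integer linear forms on $\Z^d$ and numbers $B,m\ge1$ with the following property.
\begin{quote}
$(*)$ If $x\equiv y\pmod m$ and, for every $f\in\mathcal L$, the numbers $f(x)$ and $f(y)$ are equal, both above $B$ or both below $-B$, then $\chi(x)=\chi(y)$.
\end{quote}
We also use that Presburger subsets of $\N^d$ are semilinear \cite{GS66}.

A \emph{face} is a set $I\subseteq\{1,\dots,d\}$. We write $\N^I$, $\Z^I$ and $\Q^I$ for the vectors that vanish outside $I$, and $x_I$ for $x$ with its entries outside $I$ set to zero. A \emph{direction} of $I$ is a vector $p\in\N^I$ with $p_i>0$ for all $i\in I$. For $y\in\Z^I+\N^d$ define
\[
\chi_p(y)=\chi(y+Nmp)\quad\text{for all sufficiently large }N .
\]
By $(*)$ this is well defined, and $\chi_p$ depends only on $I$ and the signs of the numbers $f(p)$ for $f\in\mathcal L$. So there are finitely many functions $\chi_p$. Let
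\[
\Per(p)=\{v\in\Z^I\mid \chi_p(y+v)=\chi_p(y)\text{ for all }y\in\Z^I+\N^d\}.
\]
This is a group containing $mp$. Let $A(p)$ be the space of linear forms on $\Q^I$ that vanish on $\Per(p)$, and let $A_I$ be the sum of the spaces $A(p)$ over all directions $p$ of $I$. Informally, $A_I$ consists of the linear quantities that remain observable when all entries in $I$ are large.

\begin{definition}
The signature is \emph{tame} if $\dim A_I\le1$ for every face $I$. In that case $I$ is \emph{active} if $A_I\neq0$, and $\lambda_I$ denotes a generator of $A_I$ with coprime integer coefficients.
\end{definition}

A linear form is \emph{mixed} if it has both a positive and a negative coefficient. It is \emph{one-signed} if it is neither mixed nor zero. Forms in $A(p)$ vanish at $p$, so $\lambda_I$ is mixed. We write $\lambda|_I$ for the restriction of $\lambda$ to $\Q^I$.

The first lemma confirms that $A_I$ accounts for all that is observable, apart from residues.

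\begin{lemma}\label{lem:flat}
There is a multiple $M$ of $m$ such that the following holds for every face $I$. Call $v\in M\Z^I$ \emph{neutral} if all forms in $A_I$ vanish at $v$.
\begin{enumerate}
\item[(a)] Neutral vectors belong to $\Per(p)$ for every direction $p$ of $I$.
\item[(b)] For each $u\in\N^d$ with $u_I=0$ there is a number $T(I,u)$ such that $\chi(u+x)=\chi(u+y)$ whenever $x,y\in\N^I$, the vector $x-y$ is neutral, and $x_i,y_i\ge T(I,u)$ for all $i\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be the intersection of the finitely many groups $\Per(p)$, for directions $p$ of $I$. A vector of $\Z^I$ at which all of $A_I$ vanishes has a nonzero multiple in each $\Per(p)$, and hence in $L$. So $L$ has finite index in the group of these vectors. Any common multiple $M$ of $m$ and these indices, over all faces, gives (a).

For (b), fix $v\in L$ and consider the Presburger set of those $x\in\N^I$ with $x+v\in\N^I$ and $\chi(u+x+v)\ne\chi(u+x)$. Suppose that $\min_{i\in I}x_i$ is unbounded on this set. Then it is unbounded on one of its linear components, and the sum of the periods of that component is a direction $p$. The set thus contains a ray $x_0+\N p$. This gives $\chi_p(u+x_0+v)\neq\chi_p(u+x_0)$, contradicting $v\in\Per(p)$.

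Hence a step by a vector from a fixed basis of $L$, or by its negative, preserves the type once all entries in $I$ are large. If $x-y\in L$, then $x$ and $y$ are joined by such steps along a path that stays within a constant distance of the segment between them. This proves (b).
\end{proof}

\begin{lemma}\label{lem:restrict}
Let the signature be tame, $J$ active and $I\subseteq J$. If $\lambda_J|_I$ is mixed, then $I$ is active and $\lambda_J|_I$ is proportional to $\lambda_I$.
\end{lemma}

\begin{proof}
Choose a direction $p$ of $J$ with $\lambda_J\in A(p)$. Then $\lambda_J(p)=0$. Since $\lambda_J|_I$ is mixed, there is also a direction $q$ of $I$ with $\lambda_J(q)=0$. Both $Mp$ and $Mq$ are neutral for $J$. So Lemma~\ref{lem:flat}(b) gives, for each $y\in\Z^J+\N^d$ and all large $N$,
\[
\chi_p(y)=\chi(y+NMp)=\chi_q(y+NMp).
\]
Applying this to $y$ and to $y+v$ shows that every $v\in\Per(q)$ lies in $\Per(p)$. Thus $\lambda_J|_I$ vanishes on $\Per(q)$ and belongs to $A_I$.
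\end{proof}

The next lemma says that membership in $\Per(p)$ can be observed by looking at finitely many places. It is the source of all zero tests in our lower bounds.

\begin{lemma}\label{lem:window}
For every direction $p$ of a face $I$ there is a finite set $E\subseteq\N^d$, called a \emph{window} for $p$, such that $v\in\Z^I$ lies in $\Per(p)$ if and only if $\chi_p(v+y)=\chi_p(y)$ for all $y\in E$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the closure, under pointwise convergence, of the set of translates $y\mapsto\chi_p(v+y)$ with $v\in\Z^I$. Every sequence of vectors $v$ has a subsequence on which $v\bmod m$ is constant and each $f(v)$, for $f\in\mathcal L$, is constant or tends to $+\infty$ or $-\infty$. By $(*)$ these data determine the limit of the translates. So $\Omega$ is a countable compact metric space, and it has an isolated point by Baire's theorem.

An isolated point of $\Omega$ must be a translate of $\chi_p$. Translations are homeomorphisms of $\Omega$, so $\chi_p$ itself is isolated. Hence there is a finite set $E$ such that every translate that agrees with $\chi_p$ on $E$ equals $\chi_p$. All translates have the period $mp$, so we may shift $E$ into $\N^d$ by a multiple of $mp$.
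\end{proof}

\subsection{Heights and levels}

Suppose that $I\subsetneq J$ are active and that $\lambda_J|_I$ is one-signed. While only the payoff vectors in $I$ are used, $\lambda_I$ moves in both directions and $\lambda_J$ accumulates a value that can be examined later. Each such step will cost one exponential.

\begin{definition}\label{def:level}
Let $\Sigma$ be tame. The \emph{height} $h(I)$ of an active face is defined by induction, from larger faces to smaller ones, as the least number $h(I)\ge1$ such that for all active $J\supsetneq I$
\[
h(I)\ge h(J)\ \text{ if $\lambda_J|_I$ is mixed},\qquad
h(I)\ge h(J)+1\ \text{ if $\lambda_J|_I$ is one-signed}.
\]
If no face is active, the \emph{level} of $\Sigma$ is $0$. Otherwise let $H$ be the greatest height. The level is $2H$ if there are faces $J,J'$ of height $H$ such that $\lambda_J$ and $\lambda_{J'}$ are linearly independent on $\Q^{J\cap J'}$, and it is $2H-1$ if not. A signature that is not tame has level $\infty$.
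\end{definition}

The level is computable. Indeed, one can list the sign patterns on $\mathcal L$ that directions realize, write a Presburger formula for each $\Per(p)$, and read off its span from a semilinear representation.

\begin{proposition}\label{prop:special}
\begin{enumerate}
\item[(a)] Every finite level is the level of a signature in which $U$ is an identity matrix.
\item[(b)] Suppose that each constraint is a linear inequality, written in terms of $x$ as $f(x)\le c$. The level is $0$, $1$ or $\infty$ according as the mixed forms among these $f$ span a space of dimension $0$, $1$ or at least $2$.
\item[(c)] If $Up=0$ for some $p\in\N^d$ with all entries positive, the level is $0$, $1$ or $\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For level $0$ take $\Phi=\emptyset$. For $H\geq 1$ take counters $\cin_i,\cout_i$ with $1\le i\le H$, and the constraints
\[
\varphi_i:\quad \cin_i=\cout_i\ \wedge\ \bigwedge_{j<i}\cout_j=0 .
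\]
Let $p$ be a direction of $I$. The truth value of $\varphi_i$ in $\chi_p$ is invariant under $\Z^I$, unless $I$ contains $\cin_i$ and $\cout_i$, contains no $\cout_j$ with $j<i$, and $p$ has equal entries at $\cin_i$ and $\cout_i$. In that case it is invariant exactly under the kernel of $\cin_i-\cout_i$. So the signature is tame. A face $I$ is active exactly if there is a least $i$ with $\cout_i\in I$ and for this $i$ also $\cin_i\in I$. Then $\lambda_I=\cin_i-\cout_i$, and we call $i$ the index of $I$.

If $I\subseteq J$ are active, the index of $J$ is at most that of $I$, and $\lambda_J|_I$ is mixed exactly if the indices agree. So the height is at most the index. Equality holds for the faces that omit just $\cout_1,\dots,\cout_{i-1}$. All faces of height $H$ have the same form, so the level is $2H-1$.

Now take two copies of this signature, and add to each constraint the condition that all $\cout$-counters of the other copy are zero. An active face contains $\cout$-counters of only one copy, so the same analysis applies. Let $J$ and $J'$ consist of all $\cin$-counters together with $\cout_H$ and $\cout'_H$, respectively. They have height $H$, and their forms restrict to $\cin_H$ and $\cin_H'$ on $J\cap J'$. The level is $2H$.

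For (b) and (c), note that if all $\lambda_I$ are proportional to restrictions of a single form, then all heights are $1$ and the level is at most $1$.

(b) Here $\Per(p)$ is the intersection of the kernels of those $f|_I$ with $f(p)=0$. So $A_I$ is spanned by the mixed restrictions $f|_I$. The claim follows by considering the largest face.

(c) Here $\chi_p$ extends $\chi$. Hence $\Per(p)\cap\Z^I\subseteq\Per(q)$ for every direction $q$ of every face $I$. If the signature is tame, then $\Per(p)$ spans the kernel of a single form $\lambda$, possibly zero, and so $A_I\subseteq\Q\lambda|_I$.
\end{proof}

The four examples in the introduction are the signatures of levels $1$, $2$ and $3$ from (a), up to unused counters, and a signature of level $\infty$ from (b).

\section{Model-checking $\QATL$ and $\QATLs$}

\subsection{A model-checking game}

The reduction of \cite{Ves14} from model-checking to parity games works over any signature. We recall it in a form that makes its size clear.

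For each state $s$, state subformula $\psi$ and truth value $\beta$ the game has one state $[s,\psi,\beta]$. Verifier is to win from $([s,\psi,\beta],x)$ exactly if $\psi$ has the value $\beta$ at $(s,x)$. Propositions and constraints lead to a winning or a losing sink, using guards in the case of constraints. Negation flips $\beta$. At a disjunction, a disjunct is chosen by Verifier if $\beta$ is true and by Falsifier if it is false.

For $\psi=\coal{A}\Psi$, regard the maximal state subformulas $\psi_i$ of $\Psi$ as propositions. Take a deterministic parity automaton for $\Psi$ if $\beta$ is true, and for $\neg\Psi$ otherwise. It has doubly exponentially many states and exponentially many colors \cite{Pit07}. The game continues in the product of the model with this automaton. At each state $t$, Verifier announces values $\beta_i$ for the $\psi_i$. Falsifier may move to any $[t,\psi_i,\beta_i]$. If he does not, the automaton reads the announcement and a transition of the model is taken, with its guard and weight. Verifier chooses it for the players in $A$ if $\beta$ is true, and for the players outside $A$ otherwise. Falsifier chooses it in the remaining cases.

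By induction, a wrong announcement loses for Verifier, and a challenge to a correct one loses for Falsifier. This gives correctness when $\beta$ is true. When $\beta$ is false it follows by determinacy. In $\QATL$ there are at most two formulas $\psi_i$, and the automata have constant size. Finally, a binary weight can be replaced by a path of unit weights, with the guard on its first transition. We obtain the following.

\begin{proposition}\label{prop:game}
Model-checking over $\Sigma$ reduces to deciding the winner of a non-succinct $\Sigma$-parity game. For $\QATL$, and for each fixed $\QATLs$ formula, the reduction takes polynomial time on non-succinct models and exponential time on succinct models. For $\QATLs$ it takes doubly exponential time on both.
\end{proposition}

\subsection{Solving the game}\label{sec:solve}

Let $\Sigma$ be tame, and let a non-succinct $\Sigma$-parity game of size $n$ be given.

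\paragraph{Cells.}
Choose numbers $T_d\le T_{d-1}\le\dots\le T_1$, in this order, such that $T_j\ge T(I,u)$ whenever $|I|=j$, $u_I=0$ and the entries of $u$ outside $I$ are less than $T_{j+1}$. For $j=d$ only $u=0$ is concerned. Call a face $I$ \emph{full} at $x\in\N^d$ if $x_i\ge T_{|I|}$ for all $i\in I$. A union of full faces is full, so there is a largest full face $I$. The \emph{cell} of $x$ is the pair $(I,u)$ with $u=x-x_I$. By maximality the entries of $u$ are less than $T_{|I|+1}$, so there are finitely many cells.

Whether a face $J\supseteq I$ is full at $x+e_j$ depends only on the entries outside $I$. Hence the cell of $x+e_j$ is determined by $j$ and the cell of $x$. It is unchanged if $j\in I$. Otherwise either $I$ grows, or $I$ stays and $u$ grows. So a play never returns to a cell that it has left.

By Lemma~\ref{lem:flat}(b), within a cell $(I,u)$ the type of $x$ is determined by $x\bmod M$ and, if $I$ is active, by $\lambda_I(x_I)$. For a given residue and type, the values $\lambda_I(x_I)$ that occur form a Presburger subset of $\Z$. So only the $\approx_{B'}$-class of $\lambda_I(x_I)$ matters, for some constant $B'$.

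\paragraph{Registers.}
For each active $J\supseteq I$ with $\lambda_J|_I\ne0$, take the form with coprime integer coefficients that is proportional to $\lambda_J|_I$. Choose it non-negative if it is one-signed. If it is mixed, choose it equal to $\lambda_I$, as Lemma~\ref{lem:restrict} allows. These forms are the \emph{registers} of $I$. The height $h(\mu)$ of a register $\mu$ is the greatest height of a face $J$ that gives rise to it. Definition~\ref{def:level} implies two facts.
\begin{enumerate}
\item[(R1)] If $I$ is active, then $\lambda_I$ is a register of height $h(I)$, and all other registers are non-negative and have smaller height. If $I$ is not active, all its registers are non-negative.
\item[(R2)] If the level is $2H-1$, each face has at most one register of height $H$.
\end{enumerate}

We replace $x$ by its cell $(I,u)$, its residue modulo $M$, and the values $z_\mu=\mu(x_I)$ of the registers of $I$. These data determine the type, and they can be updated without knowing $x$. A move by $e_j$ with $j\in I$ adds $\mu(e_j)$ to $z_\mu$. Consider a move to another cell $(I',u')$ and a register $\mu'$ of $I'$. Either $\mu'|_I=0$, or $\mu'|_I=a\mu$ for an integer $a$ and a register $\mu$ of $I$ with $h(\mu)\ge h(\mu')$. Accordingly the new value is
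\begin{equation}\label{eq:transfer}
z_{\mu'}=c\qquad\text{or}\qquad z_{\mu'}=az_\mu+c,\qquad\text{where } c=\mu'\big((u+e_j)_{I'}\big).
\end{equation}
If $\mu'$ is non-negative, so are $\mu$, $a$ and $c$.

We let these rules define a game on all tuples of register values, with non-negative registers ranging over $\N$. If a combination of cell, residue and $\approx_{B'}$-class belongs to no $x$, we give it the type $\chi(0)$. The moves from the tuple of a configuration are exactly the images of the moves from that configuration, so winners are preserved.

\begin{lemma}\label{lem:period}
For each cell and each of its registers $\mu$ there is an $h(\mu)$-fold exponential number $N_\mu$ such that, in this cell, the winner depends only on the state, the residue and the $\approx_{N_\mu}$-classes of the values $z_\mu$.
\end{lemma}

\begin{proof}
We treat each cell $(I,u)$ after all cells that can follow it. Let $c_0$ bound $|c|$ in \eqref{eq:transfer}. For a register $\mu$, let $N^0_\mu$ be $(1+c_0)B'$ times the product of the numbers $N_{\mu'}$, over all registers $\mu'$ of successor cells that are computed from $\mu$. Since $h(\mu')\le h(\mu)$, this number is $h(\mu)$-fold exponential. If $z\approx_{N^0_\mu}z'$, then $az+c\approx_{N_{\mu'}}az'+c$. So the guards, and the winner after any move that leaves the cell, depend on the registers only through their $\approx_{N^0_\mu}$-classes. We redirect each such move to a sink won by that winner.

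On $\N$ the relation $\approx_{N^0_\mu}$ has $2N^0_\mu$ classes and is preserved by adding non-negative numbers. So each non-negative register can be replaced by its class, and we put $N_\mu=N^0_\mu$ for it. If $I$ is not active, this leaves a finite game and we are done.

If $I$ is active, only $\lambda_I$ remains. After splitting its updates into unit steps we have a line game of modulus $N^0_{\lambda_I}$. By (R1) its width is $(h(I)-1)$-fold exponential. Proposition~\ref{prop:line}(b) yields an $h(I)$-fold exponential number $N_{\lambda_I}$.
\end{proof}

\begin{proposition}\label{prop:upper}
If $\Sigma$ has level $\ell$ with $1\le\ell<\infty$, then deciding the winner of a non-succinct $\Sigma$-parity game from $(s,0)$ is in $\C_\ell$.
\end{proposition}

\begin{proof}
Let $\ell=2H$. Following the proof of Lemma~\ref{lem:period}, we compute for each cell the numbers $N_\mu$ and a table of winners, which has $H$-fold exponential size. For a face that is not active we solve a finite parity game with $H$-fold exponentially many positions and $O(n)$ colors. The time needed is the number of positions to the power $O(n)$, which is $H$-fold exponential since $H\ge1$. For an active face we apply Proposition~\ref{prop:line}, with the earlier tables as oracle. Each entry takes $(H-1)$-fold exponential space, and hence $H$-fold exponential time.

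Let $\ell=2H-1$. Now we store only the numbers $N_\mu$, which have $(H-1)$-fold exponentially many bits. In each cell we single out one register. It is $\lambda_I$ if $I$ is active, and otherwise a register of greatest height, or a constant dummy if there is no register. By (R1) and (R2) all other registers are non-negative and have height less than $H$. Replacing them by their classes gives a line game of $(H-1)$-fold exponential width and $H$-fold exponential modulus. If the chosen register is non-negative, negative values are never reached and we let $D(z)=D(0)$ for $z<0$.

By Proposition~\ref{prop:line} we find winners, and the number $N_{\lambda_I}$, in $(H-1)$-fold exponential space. The oracle is implemented by recursive calls for later cells. The depth of the recursion is at most the number of cells, which is constant.
\end{proof}

\subsection{Complexity}

The matching lower bounds need only two players. Write $\pr{goal}$ for a proposition and $\mathrm V$ for the coalition consisting of Verifier. The next two propositions are proved in Appendices~\ref{app:undec} and~\ref{app:lower}.

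\begin{proposition}\label{prop:undec}
If $\Sigma$ is not tame, then model-checking $\coal{\mathrm V}\F\,\pr{goal}$ on non-succinct $\Sigma$-game models is undecidable.
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $\Sigma$ have level $\ell$ with $1\le\ell<\infty$. Model-checking $\coal{\mathrm V}\F\,\pr{goal}$ is $\C_\ell$-hard on non-succinct and $\C_{\ell+2}$-hard on succinct $\Sigma$-game models. Model-checking formulas $\coal{\mathrm V}\Psi$ with $\Psi$ in LTL is $\C_{\ell+4}$-hard on non-succinct $\Sigma$-game models.
\end{proposition}

It remains to consider level $0$. There the type of $x$ is determined by its cell and its residue, and hence by $x\bmod M$ and the numbers $\min(x_i,T_1)$. These data take constantly many values, and they can be updated in polynomial time even for binary weights. So the problem reduces in polynomial time to ATL or ATL$^*$ model-checking of a finite model, and it contains that problem as the case of zero weights. By \cite{AHK02}, the latter is \textsc{P}-complete for ATL and \textsc{2ExpTime}-complete for ATL$^*$, and its data complexity is \textsc{P}-complete. Together with Propositions~\ref{prop:game}, \ref{prop:upper}, \ref{prop:undec} and~\ref{prop:lower} this proves our main result.

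\begin{theorem}\label{thm:main}
Let $\Sigma$ be a signature of level $\ell$.
\begin{enumerate}
\item If $\ell=\infty$, then model-checking over $\Sigma$ is undecidable, already for a fixed $\QATL$ formula and non-succinct models.
\item If $1\le\ell<\infty$, then the combined complexity of $\QATL$ and the data complexity of $\QATL$ and $\QATLs$ are $\C_\ell$-complete on non-succinct models and $\C_{\ell+2}$-complete on succinct models. If $\ell=0$, they are \textsc{P}-complete on both.
\item If $\ell<\infty$, then the combined complexity of $\QATLs$ is $\C_{\ell+4}$-complete on both non-succinct and succinct models.
\end{enumerate}
\end{theorem}

The border between decidable and undecidable is the same for a much stronger logic. Let $\mathfrak T_\Sigma$ be the tree $\{1,\dots,d\}^*$ with its $d$ successor relations and one unary predicate for each $\varphi\in\Phi$. The predicate holds at a word if $\varphi\in\chi(x)$, where $x_i$ is the number of occurrences of the letter $i$.

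\begin{corollary}\label{cor:rabin}
The monadic second-order theory of $\mathfrak T_\Sigma$ is decidable if and only if $\Sigma$ is tame.
\end{corollary}

\begin{proof}
A sentence translates effectively into a parity tree automaton \cite{Rab69,Tho97}. Its acceptance game on $\mathfrak T_\Sigma$ is a $\Sigma$-parity game, in which Verifier picks a transition matching the current type and Falsifier picks a successor. If $\Sigma$ is tame, this game is solved by Section~\ref{sec:solve}. Conversely, the sets of nodes from which Verifier can force $\pr{goal}$, one for each state of a given non-succinct game, form a least fixed point that is definable in monadic second-order logic. So Proposition~\ref{prop:undec} gives undecidability if $\Sigma$ is not tame.
\end{proof}

\section{Concluding remarks}

Table~\ref{tab:results} collects the results. The row for level $0$ has the complexities of \cite{AHK02}, and the row for level $1$ has those of \cite{Ves14}. By Proposition~\ref{prop:special} there are signatures at every level.

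\begin{table}[ht]
\caption{Model-checking over a fixed signature. All decidable entries are completeness results. The first two columns also give the data complexity of both logics.}
\label{tab:results}
\begin{center}
\begin{tabular}{c|c|c|c}
Level & $\QATL$, non-succinct & $\QATL$, succinct & $\QATLs$, combined\\
\hline
$0$ & \textsc{P} & \textsc{P} & \textsc{2ExpTime}\\
$1$ & \textsc{PSpace} & \textsc{ExpSpace} & \textsc{2ExpSpace}\\
$2$ & \textsc{ExpTime} & \textsc{2ExpTime} & \textsc{3ExpTime}\\
$3$ & \textsc{ExpSpace} & \textsc{2ExpSpace} & \textsc{3ExpSpace}\\
$1\le\ell<\infty$ & $\C_\ell$ & $\C_{\ell+2}$ & $\C_{\ell+4}$\\
$\infty$ & undecidable & undecidable & undecidable
\end{tabular}
\end{center}
\end{table}

For counters starting at zero, no further decidable case can be obtained by choosing finitely many payoff vectors and Presburger constraints. Any other decidable fragment has to restrict something else, such as the control graph, the formulas, or the player who may use a given payoff or guard. Our lower bounds depend on alternation between two players, and we leave open the corresponding classification for one player, that is, for CTL and CTL$^*$.

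\appendix

\section{Programs as games}

Both lower bounds are easier to describe with recursive programs. In this and the following appendices Verifier wants to reach a sink labelled $\pr{goal}$. Constant weights are understood to be expanded into paths of unit weights.

A \emph{test} is a function $t$ from a domain in $\N^d$ to a finite set, together with a game that has an entry state for each value $c$. For $x$ in the domain, Verifier must be able to force $\pr{goal}$ from that state at $x$ exactly if $t(x)=c$. The type $\chi$ is a test on $\N^d$, by a single guarded transition to $\pr{goal}$ and a transition with the opposite guard to a dead sink. These are the only guards that we use. As they occur only at the end of a play, they could be moved into the formula instead.

A \emph{program} is a finite set of procedures. Each has a finite deterministic control and its own copy of a vector $x\in\N^d$. An instruction does one of three things: it adds a fixed weight to $x$, it returns a value from a finite set, or it calls a procedure or a test on a copy of $x$ and branches on the result.

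\begin{lemma}\label{lem:program}
From a program one can build in polynomial time a game, with no nonzero weights other than those of the program and its tests, that has an entry state for each procedure and value $c$ with the following property. Suppose that the execution of the procedure on $x$, finite or not, applies tests only within their domains. Then Verifier can force $\pr{goal}$ from this state at $x$ if and only if the execution terminates and returns $c$.
\end{lemma}

\begin{proof}
The main states are pairs of an instruction and a claimed return value $c$. An addition is a transition with that weight. A return leads to $\pr{goal}$ if its value is $c$, and to a dead sink otherwise. At a call, Verifier announces a result $c'$. Falsifier either enters the callee with the claim $c'$, or continues along the branch for $c'$ with the claim $c$.

If the execution returns $c$, Verifier wins by announcing true results. Conversely, if she can force $\pr{goal}$, then by K\"onig's lemma she can do so within a bounded number of moves, and we use induction on that number. At a call she wins both of Falsifier's options in fewer moves. The first shows that the callee really returns $c'$. So the second follows the real execution, which therefore returns $c$. Additions and returns are immediate.
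\end{proof}

In particular, a terminating procedure is itself a test. For a direction $p$ and a finite set $E\subseteq\N^d$, the condition
\[
\mathrm{match}_{p,E}(x):\qquad \chi(x+y)=\chi_p(y)\ \text{ for all }y\in E
\]
is a test on $\N^d$.

\section{Full proof of Proposition~\ref{prop:undec}}\label{app:undec}

Let $\dim A_I\ge2$. We reduce from the halting problem of deterministic two-counter machines started with both counters at zero \cite{Min67}.

\paragraph{Case 1: $\dim A(p)\ge2$ for some direction $p$ of $I$.}
Choose $v,v'\in\Z^I$ such that $iv+jv'\in\Per(p)$ holds only for $i=j=0$. Let $E$ be a window for $p$. Take $K$ so large that the four vectors $Kmp\pm v$ and $Kmp\pm v'$ are non-negative and
\[
Km|f(p)|>B+|f(v)|+|f(v')|+\max_{y\in E}|f(y)|
\]
for all $f\in\mathcal L$ with $f(p)\ne0$. Start by adding $Kmp$, and then use only these four vectors. After $t$ of them we are at $x=(t+1)Kmp+iv+jv'$ with $|i|+|j|\le t$. If $f(p)\neq0$ and $y\in E$, then $f(x+y)$ has the sign of $f(p)$ and absolute value greater than $B$. So $\chi(x+y)=\chi_p(iv+jv'+y)$ by $(*)$. Thus we have two integer counters $i,j$, and $\mathrm{match}_{p,E}$ tells whether both are zero.

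The game follows the machine on $i$ and $j$ and goes to $\pr{goal}$ when it halts. Verifier announces the outcome of each zero test, and Falsifier may challenge it. If the claim $i=0$ is challenged, she may decrement $j$ any number of times and must then pass $\mathrm{match}_{p,E}$. If the claim $i>0$ is challenged, she decrements $i$ once, may then decrement both counters freely, and must pass the same test. Claims about $j$ are symmetric. For $i,j\ge0$ she wins a challenge exactly if her claim is true. So she can force $\pr{goal}$ exactly if the machine halts.

\paragraph{Case 2: $\dim A(p)\le1$ for all directions $p$ of $I$.}
Then there are directions $p,p'$ with $A(p)=\Q\lambda$ and $A(p')=\Q\lambda'$, where $\lambda$ and $\lambda'$ are independent.

We first arrange that $\lambda'(p)\neq0$. Since $\Per(p)$ spans the kernel of $\lambda$, it contains a vector $v$ with $\lambda'(v)\ne0$. For large $K$ the vector $q=Kp+v$ is a direction with $\lambda'(q)\neq0$, and $f(q)$ has the sign of $f(p)$ whenever $f\in\mathcal L$ and $f(p)\neq0$. By $(*)$, for every $y$ and all large $N$,
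\[
\chi_q(y)=\chi(y+Nmv+NKmp)=\chi_p(y+Nmv)=\chi_p(y).
\]
So we may replace $p$ by $q$. In the same way we get $\lambda(p')\neq0$. After scaling, $p$ and $p'$ lie in $m\N^I$.

We use the points $ip+jp'$ with $i,j\in\N$, and claim that $j=0$ can be tested on them. The directions $\alpha p+\beta p'$ with $\alpha\ge0$ and $\beta>0$ give finitely many functions $\chi_q$. Choose one such direction $q$ for each function. As $\lambda(q)\ne0$, the vector $mq$ is not in $\Per(p)$. So there is $y$ with $\chi_p(y)\neq\chi_p(y+mq)$, and by adding a multiple of $p$ we may take $y\in\N^d$. Let $E$ be a window for $p$, enlarged by all these points $y$ and $y+mq$. Since $\chi_q$ has the period $mq$, no translate of $\chi_q$ agrees with $\chi_p$ on $E$.

Consider the Presburger set of pairs $(i,j)$ with $j>0$ and $\mathrm{match}_{p,E}(ip+jp')$. If it is infinite, it contains a ray $(i_0,j_0)+\N(\alpha,\beta)$ with $(\alpha,\beta)\ne(0,0)$. Then the translate of $\chi_{\alpha p+\beta p'}$ by $x_0=i_0p+j_0p'$ agrees with $\chi_p$ on $E$. We have just excluded this for $\beta>0$. For $\beta=0$ it gives $x_0\in\Per(p)$, although $\lambda(x_0)=j_0\lambda(p')\neq0$. So the set is finite. On the other hand, $\mathrm{match}_{p,E}(ip)$ holds for all large $i$. Hence, for a large constant $K$ and all $i,j\in\N$,
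\[
\mathrm{match}_{p,E}(ip+jp'+Kp)\iff j=0 .
\]
This proves the claim. Symmetrically, $i=0$ can be tested.

Choose $c$ coprime to $6$ and so large that $cp'-3p$ and $cp-p'$ are non-negative. Let $\alpha,\beta\in\{1,2,3\}$ and suppose that $(i,j)=(z,0)$, where $z\ge1$ and $\beta$ divides $z$. Add $\alpha cp'-\beta p$ until $i=0$, and then add $cp-p'$ until $j=0$. This leads to $(c^2\alpha z/\beta,\,0)$. We can therefore increment and decrement the exponents of $2$ and $3$ in $z$. We can test them for zero by keeping $i\bmod6$ in the control. So a program that starts by adding $p$ simulates the machine, and Lemma~\ref{lem:program} completes the proof.\qed

\section{Full proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let the level be $2H-1$ or $2H$. We construct games whose weights are constant, except for weights $Wv$ with a constant vector $v$ and a parameter $W$. The three claims correspond to three ways of implementing these large weights.

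\subsection{Counters and clocks}

Let $I$ be active, and put $z_I(x)=\lambda_I(x)/M$ for $x\in M\Z^I$. The form $\lambda_I$ is mixed and has coprime coefficients. So there are directions $v_I^+,v_I^0,v_I^-\in M\N^I$ at which $z_I$ is $1$, $0$ and $-1$, respectively.

\begin{lemma}\label{lem:sign}
The sign of $z_I$ is a test on $M\N^I$.
\end{lemma}

\begin{proof}
Take a direction $p$ of $I$ with $\lambda_I\in A(p)$, and a window $E$ for it. By Lemma~\ref{lem:flat}(a), a vector $x\in M\N^I$ lies in $\Per(p)$ exactly if $z_I(x)=0$. By Lemma~\ref{lem:flat}(b) there is a constant $K$ such that $\chi(x+KMp+y)=\chi_p(x+y)$ for all $x\in\N^I$ and $y\in E$. So $\mathrm{match}_{p,E}(x+KMp)$ tests whether $z_I(x)=0$. To establish $z_I(x)>0$, Verifier adds $v_I^-$ a positive number of times of her choice and then claims zero. For $z_I(x)<0$ she uses $v_I^+$.
\end{proof}

If the level is $2H$, fix faces $J_1,J_2$ of height $H$ whose forms are independent on $I_0=J_1\cap J_2$. By independence we can choose $\Delta\in M\Z^{I_0}$, and then a large $y\in M\N^{I_0}$, such that
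\begin{equation}\label{eq:grid}
z_{J_1}(\Delta)=0,\qquad z_{J_2}(\Delta)\ne0,\qquad z_{J_1}(y)\neq0,\qquad y\pm\Delta\in\N^{I_0}.
\end{equation}
Fix a prime $b$ that divides none of the nonzero numbers among $z_J(v_I^+)$, $z_J(v_I^0)$ and $z_J(v_I^-)$, for active faces $I\subseteq J$. At level $2H$ we also require that $b$ divides neither $z_{J_2}(\Delta)$ nor $z_{J_1}(y)$. Let $W\ge4$ be a power of $b$, and put
\[
P_0=W,\qquad P_{h+1}=P_h\,b^{P_h}.
\]
Then $P_h$ is a power of $b$, and $P_h\ge\exp_h(W)$.

Say that $I$ \emph{counts to} $P$ if there are two program fragments that lead from any $x\in M\N^I$ to a point of $M\N^I$, one increasing and the other decreasing $z_I$ by exactly $P$. Programs can then treat $z_I$ as an integer variable, to which they may add $\pm1$ and $\pm P$, and which they may compare with $0$, $1$ and $P$. Say that $I$ \emph{has clock} $P$ if divisibility of $z_I$ by $P$ is a test on $M\N^I$.

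\begin{lemma}\label{lem:clock}
Every active face of height $h$ has clock $P_h$, and some face counts to $P_{H-1}$. The programs involved have constantly many instructions, and their only non-constant weights are of the form $Wv_I^\pm$.
\end{lemma}

\begin{proof}
We first show that a face that counts to $P$ has clock $Pb^P$. By symmetry assume that $z=z_I(x)\ge0$. Divisibility by $P$ is decided by repeated subtraction. Define two procedures:
\begin{align*}
\mathit{carry}(z)&=\begin{cases}1&\text{if $P$ divides $z$},\\ 1&\text{if not, and }\mathit{carry}(z-1)=1\text{ and }\mathit{digit}(z-1)=0,\\ 0&\text{otherwise},\end{cases}\\
\mathit{digit}(z)&=\begin{cases}0&\text{if }z<P,\\ (\mathit{digit}(z-P)+\mathit{carry}(z))\bmod b&\text{otherwise}.\end{cases}
\end{align*}
Write $z=tP+i$ with $0\le i<P$. By induction on $z$ both procedures terminate, $\mathit{digit}(z)$ is digit number $i$ of $t$ in base $b$, and $\mathit{carry}(z)=1$ exactly if $b^i$ divides $t$. So $Pb^P$ divides $z$ exactly if $P$ divides $z$, $\mathit{carry}(z+P-1)=1$ and $\mathit{digit}(z+P-1)=0$.

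Now we use induction from larger faces to smaller ones. Let $h=h(I)$. By Definition~\ref{def:level} one of three cases applies.
\begin{itemize}
\item $h=1$. Then $I$ counts to $P_0$ by the weights $Wv_I^\pm$, so it has clock $P_1$.
\item Some active $J\supsetneq I$ has height $h$, and $\lambda_J|_I$ is mixed. By Lemma~\ref{lem:restrict}, $z_J=z_J(v_I^+)\cdot z_I$ on $M\N^I$. The factor is coprime to $b$, so the clock of $J$ is also a clock of $I$.
\item Some active $J\supsetneq I$ has height $h-1$, and $\lambda_J|_I$ is one-signed. Then $z_J$ is nonzero at the directions $v_I^0$ and $v_I^\pm$, so its values there are invertible modulo $P_{h-1}$. Using the clock of $J$, add $v_I^0$ until $P_{h-1}$ divides $z_J$. This does not change $z_I$. Then add $v_I^+$, or $v_I^-$, until $P_{h-1}$ divides $z_J$ again, which takes exactly $P_{h-1}$ steps. So $I$ counts to $P_{h-1}$ and has clock $P_h$.
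\end{itemize}
For a face that is maximal among those of height $H$ the second case is impossible, so this face counts to $P_{H-1}$.
\end{proof}

\subsection{Simulating a Turing machine}

Let $\mathcal T$ be a deterministic one-tape machine that has its input built into its control and starts on a blank tape. We write configurations as words in which one symbol also carries the control state. Each symbol is then a function $\delta$ of the three nearest symbols of the previous configuration, where halting configurations repeat forever. The programs below have size polynomial in that of $\mathcal T$.

\paragraph{Level $2H-1$.}
Let $I$ count to $P=P_{H-1}$, and suppose that $\mathcal T$ starts at cell $1$ and stays within cells $1,\dots,P-2$. Concatenate its configurations, each written on cells $0,\dots,P-1$. The symbol at position $z\ge0$ is computed by the following procedure. For $z\le P$, $\mathit{sym}(z)$ is the initial head symbol if $z=1$, and blank otherwise. For $z>P$,
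\[
\mathit{sym}(z)=\delta\big(\mathit{sym}(z-P-1),\ \mathit{sym}(z-P),\ \mathit{sym}(z-P+1)\big).
\]
Verifier adds $v_I^+$ as often as she likes and then claims that $\mathit{sym}(z_I(x))$ carries the accepting state. By Lemma~\ref{lem:program} she can force $\pr{goal}$ exactly if $\mathcal T$ accepts.

\paragraph{Level $2H$.}
Let $P=P_H$, and suppose that $\mathcal T$ halts within $P-3$ steps. We may then run it on a cyclic tape of length $P$, starting at cell $0$. We use the weights $y-\Delta$, $y$ and $y+\Delta$ from \eqref{eq:grid}. They lead to the points $x=ty+c\Delta$ with $|c|\le t$. Such a point stands for cell $c\bmod P$ at time $(-t)\bmod P$, and every pair of a cell and a time less than $P$ is represented.

The clock of $J_1$ tells whether $P$ divides $t$. If it does, the clock of $J_2$ tells whether $P$ divides $c$, and $\mathit{sym}(x)$ returns the initial head symbol or a blank accordingly. Otherwise
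\[
\mathit{sym}(x)=\delta\big(\mathit{sym}(x+y-\Delta),\ \mathit{sym}(x+y),\ \mathit{sym}(x+y+\Delta)\big).
\]
Each call decreases the time by one, so the procedure terminates with the correct symbol. Verifier moves to a point of her choice and claims that its symbol carries the accepting state. Again she can force $\pr{goal}$ exactly if $\mathcal T$ accepts.

\medskip
We have simulated space $\exp_{H-1}(W)-2$ at level $2H-1$, and time $\exp_H(W)-3$ at level $2H$. In a non-succinct game we can take $W$ above any given polynomial and expand the weights into paths, which gives $\C_\ell$-hardness. In a succinct game we can take $W$ exponential, which gives $\C_{\ell+2}$-hardness.

\subsection{Doubly exponential weights by an LTL objective}

For $\C_{\ell+4}$-hardness let $W=b^{2^n}$, with $n$ polynomial. We replace each transition of weight $Wv$, none of which has a guard, by a gadget of size polynomial in $n$. In the gadget Verifier writes a sequence of \emph{blocks}. A block is a sequence of \emph{entries} followed by a state labelled $\pr{end}$ and a path of weight $v$. An entry consists of the following $L=n+3$ states.
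\begin{enumerate}
\item A state labelled $\pr{entry}$, and also $\pr{first}$ if it begins the block.
\item An address of $n$ bits chosen by Verifier, least significant bit first. States for the bit $1$ are labelled $\pr{one}$.
\item A state of Falsifier labelled $\pr{old}_c$ and $\pr{new}_{c'}$, where $0\le c,c'<b$.
\item A state in which Verifier chooses between a further entry and $\pr{end}$.
\end{enumerate}
In the first block of a gadget the old digit $c$ is $0$, and in later blocks Verifier chooses it. The control keeps a carry, set at the start of each block, and computes $c'$ so that the new digits of the block spell the old number plus one. If the carry is still set at $\pr{end}$, the gadget is left after adding $v$. Otherwise a new block begins. In every block but the first, Falsifier may move from the state in item 3 to a state labelled $\pr{stop}$, which leads to $\pr{goal}$.

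Put $\alpha_j=\X^j\pr{one}$ for $1\le j\le n$, $\mathit{max}=\bigwedge_j\alpha_j$ and $\mathit{last}=\pr{entry}\wedge\X^{n+2}\pr{stop}$. Define
\begin{align*}
\Psi_{\mathrm{addr}}={}&\G\Big(\pr{first}\to\bigwedge_j\neg\alpha_j\Big)\wedge\G\big(\pr{entry}\wedge\X^L\pr{end}\to\mathit{max}\big)\\
&\wedge\G\Big(\pr{entry}\wedge\X^L\pr{entry}\to\neg\mathit{max}\wedge\bigwedge_j\big(\X^L\alpha_j\leftrightarrow\neg(\alpha_j\leftrightarrow\textstyle\bigwedge_{i<j}\alpha_i)\big)\Big),\\
\Psi_{\mathrm{bad}}={}&\F\Big(\pr{entry}\wedge\big(\neg\pr{end}\U(\pr{end}\wedge\X(\neg\pr{end}\U\mathit{last}))\big)\wedge\bigwedge_j\big(\alpha_j\leftrightarrow\F(\mathit{last}\wedge\alpha_j)\big)\\
&\qquad\wedge\bigvee_{c\ne c'}\big(\X^{n+1}\pr{new}_c\wedge\F(\mathit{last}\wedge\X^{n+1}\pr{old}_{c'})\big)\Big).
\end{align*}
The first formula says that the addresses in each block run from $0$ to $2^n-1$, as far as the block is written. The second says that Falsifier stopped at an entry whose old digit differs from the new digit at the same address in the preceding block. Verifier's objective is $\F\,\pr{goal}\wedge\Psi_{\mathrm{addr}}\wedge\neg\Psi_{\mathrm{bad}}$.

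If she writes correct addresses and copies all digits correctly, then a completed gadget has exactly $W$ blocks and adds $Wv$, and any stop is a win for her. So a winning strategy in the original game gives one in the new game.

Conversely, suppose that Falsifier can avoid $\pr{goal}$ in the original game. He follows that strategy and does not stop while Verifier makes no error. If her first error concerns an address or the length of a block, then $\Psi_{\mathrm{addr}}$ is violated whatever happens later. If it is a wrongly copied digit, he stops at once and $\Psi_{\mathrm{bad}}$ holds. If she makes no error, $\pr{goal}$ is never reached. So the two games have the same winner. The new game is non-succinct, and both it and the formula have polynomial size.\qed

\end{document}
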